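# Maximum likelihood for the community Hawkes model without stationarity or compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The CHHIP model of Shi and Dai describes a continuous-time network by independent exponential Hawkes processes whose parameters depend on the nodes and their communities. Its likelihood theory has required subcritical processes, a compact parameter space and a known number of communities. We remove all three requirements for a fixed set of nodes with positive true parameters, observed from an empty history up to a time $T\to\infty$. Maximum likelihood recovers the communities under an identifiability condition that is necessary for every method, and a $\log\log T$ penalty also recovers their number. The excitation parameters of every node pair are estimated consistently. Its background intensity can be estimated consistently exactly when the pair is not supercritical. We obtain the joint rate of convergence and show that it matches the boundary for consistent testing.

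**Key words and phrases:** Community structure; Critical branching; Dynamic network; Hawkes process; Identifiability.

## 1. Introduction

Many networks are recorded as lists of timestamped interactions, and a basic task is to find their communities. For static networks, the popularity adjusted block model of Sengupta and Chen (2018) gives each node a separate propensity to link with each community. Yuan et al. (2025) and Dreveton et al. (2025) establish strong consistency and optimal clustering rates for that model as the number of nodes grows.

In continuous time, block structure is usually combined with the Hawkes process (Hawkes, 1971). Arastuie et al. (2020) and Zhao et al. (2025) analyze spectral clustering in such models. Fang et al. (2023) treat events on the nodes of a known graph, and prove consistency of the maximum likelihood estimator (MLE) and of a criterion for the number of groups. The work closest to ours is that of Shi and Dai, who introduce the CHHIP model with popularity adjusted background intensities. Their Theorem 1 asserts consistency of the MLE for a fixed network and a known number of communities. It assumes triggering ratios below one, a compact parameter space, a domination condition on the infinite past, and linearly independent popularity vectors.

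All these Hawkes results assume subcriticality, as does the application of the classical theory of Ogata (1978). Yet Shi and Dai report fitted triggering ratios as high as 0.87 under CHHIP and 0.97 under a competing model. It is therefore natural to ask what happens at one and beyond.

Related processes suggest an answer. Wei and Winnicki (1990) and Overbeck (1998) study branching processes with immigration in all three regimes. Logarithmic rates at criticality, and the impossibility of estimating immigration above it, go back to that literature; see Lu (2026) for recent work on the critical case. The intercept of an explosive GARCH model behaves similarly (Francq and Zakoïan, 2012). For Hawkes processes, Herrera-Marín (2026) estimates the background intensity in a nearly unstable heavy-tailed regime. These works do not address latent communities.

We make three contributions, all for a fixed number of nodes and positive true parameters. First, we prove consistency for arbitrary triggering ratios, with the likelihood maximized over the whole positive orthant and the number of communities possibly unknown. Second, we give the necessary and sufficient condition for recovering the communities. It replaces linear independence, which we show to be insufficient. Finally, we determine the joint convergence rate and prove a matching impossibility result.

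Section 2 fixes notation, and Section 3 describes the model and estimators. Section 4 states the results, Section 5 gives two examples, and Section 6 discusses limitations. The main proofs are in the Supplement, which follows the references.

## 2. Background

### 2.1 Notations

The nodes are $[N]=\{1,\dots,N\}$, with $N\ge2$ fixed, and $e=\{i,j\}$ denotes a pair of distinct nodes. A membership vector $\boldsymbol c$ is identified with the partition it induces, and $|\boldsymbol c|$ is its number of classes. Limits are taken as $T\to\infty$.

A statement involving constants $c,C>0$ holds *with high probability* (whp) if, for each $\varepsilon>0$, the constants can be chosen so that it has probability at least $1-\varepsilon$ for all large $T$. Constants may depend on the true parameters and may change from line to line.

### 2.2 Hawkes process

The Hawkes process with parameter $\eta=(\mu,\alpha,\beta)$ starts at time zero with an empty history and has intensity
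$$\mu+\alpha\sum_{t_s<t}e^{-\beta(t-t_s)}.$$
Put $\gamma=\alpha-\beta$ and $\nu=2\mu/\alpha$. The process is subcritical, critical or supercritical according as $\gamma<0$, $\gamma=0$ or $\gamma>0$. We attach the following scales to it.

| Regime | $r_T$ | $\rho_T$ | $w_T$ |
|---|---|---|---|
| $\gamma<0$ | $T^{1/2}$ | $T$ | $\rho_T$ |
| $\gamma=0,\ \nu<1$ | $T$ | $T^{1-\nu}$ | $\rho_T$ |
| $\gamma=0,\ \nu=1$ | $T$ | $\log^2T$ | $\rho_T$ |
| $\gamma=0,\ \nu>1$ | $T$ | $\log T$ | $\rho_T$ |
| $\gamma>0$ | $e^{\gamma T/2}$ | $0$ | $T$ |

For a true parameter $\eta_0$, with the scales evaluated at $\eta_0$, define
$$d_T^2(\eta)=\rho_T(\mu-\mu_0)^2+r_T^2(\gamma-\gamma_0)^2+T(\beta-\beta_0)^2. \tag{2.1}$$

## 3. CHHIP model

### 3.1 Definition

Under CHHIP$(\boldsymbol c,\boldsymbol\theta)$, where $\boldsymbol\theta=(\boldsymbol\lambda,\boldsymbol\alpha,\boldsymbol\beta)$, the node pairs carry independent Hawkes processes with parameters
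$$\eta_{ij}=(\mu_{ij},\alpha_{ij},\beta_{ij})=(\lambda_{ic_j}\lambda_{jc_i},\ \alpha_{c_ic_j},\ \beta_{c_ic_j}).$$
The matrices $\boldsymbol\alpha$ and $\boldsymbol\beta$ are symmetric. The popularities are normalized by $\sum_{c_i=a}\lambda_{ib}=\sum_{c_j=b}\lambda_{ja}$, which can always be arranged without changing any $\eta_e$.

All entries of $\boldsymbol\theta$ range over $(0,\infty)$, with no further restriction. The truth is $(\boldsymbol c^0,\boldsymbol\theta^0)$, and $K^0=|\boldsymbol c^0|$.

### 3.2 Estimation procedure

Let $N_e$ be the counting process of pair $e$, and let $\lambda_e^*$ be its intensity under $(\boldsymbol c,\boldsymbol\theta)$. The log-likelihood is
$$\ell(\boldsymbol c,\boldsymbol\theta)=\sum_e\Big\{\int_0^T\log\lambda_e^*\,dN_e-\int_0^T\lambda_e^*\,dt\Big\}.$$

An *MLE with $K$ communities* is any estimator that comes within one of the supremum of $\ell$ subject to $|\boldsymbol c|\le K$. A *penalized MLE* comes within one of the supremum of $\ell-|\boldsymbol c|p_T$ over all partitions. Exact maximizers are included. We require
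$$p_T\to\infty\quad\text{and}\quad p_T/\min_e w_{T,e}\to0\quad\text{in probability}, \tag{3.1}$$
where $w_{T,e}$ is evaluated at $\eta_e^0$. The choice $p_T=\log\log T$ satisfies (3.1) whatever the truth.

## 4. Theoretical analysis

### 4.1 Consistency of parameter estimation

Call $(\boldsymbol c,\boldsymbol\theta)$ *equivalent to the truth* if
$$(\alpha_e,\beta_e)=(\alpha_e^0,\beta_e^0)\ \text{ for all }e,\qquad \mu_e=\mu_e^0\ \text{ whenever }\alpha_e^0\le\beta_e^0. \tag{4.1}$$
Call $\boldsymbol c$ *compatible* if (4.1) holds for some $\boldsymbol\theta$.

**Assumption A.** The only compatible partition with at most $K^0$ classes is $\boldsymbol c^0$.

Without supercritical pairs, this is ordinary identifiability of the partition. The next lemma gives a simple way to check it. Its second alternative adapts the detectability condition of Sengupta and Chen (2018).

**Lemma 1.** *Assumption A holds if every two nodes $i,j$ in different true communities satisfy one of the following:*

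1. *$(\alpha^0_{il},\beta^0_{il})\ne(\alpha^0_{jl},\beta^0_{jl})$ for some $l\notin\{i,j\}$;*
2. *$\mu^0_{il}/\mu^0_{jl}$ takes more than $K^0$ values over the nodes $l\notin\{i,j\}$ with $\alpha^0_{il}\le\beta^0_{il}$.*

*Proof.* Suppose a compatible $\boldsymbol c$ with $|\boldsymbol c|\le K^0$ puts $i$ and $j$ together. Then the kernels in the first alternative agree. The ratio in the second equals $\lambda_{ic_l}/\lambda_{jc_l}$, which takes at most $K^0$ values. Hence $\boldsymbol c$ refines $\boldsymbol c^0$, and so equals it. ∎

**Theorem 1.** *Let $N$ be fixed and $\boldsymbol\theta^0$ be positive. Let $(\widehat{\boldsymbol c},\widehat{\boldsymbol\theta})$ be an MLE with $K^0$ communities, or a penalized MLE satisfying (3.1).*

*(a) With probability tending to one, $\widehat{\boldsymbol c}$ is compatible and $|\widehat{\boldsymbol c}|\le K^0$. The estimators $\widehat\alpha_e$ and $\widehat\beta_e$ are consistent for every pair, and $\widehat\mu_e$ is consistent whenever $\alpha_e^0\le\beta_e^0$.*

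*(b) Under Assumption A, $P(\widehat{\boldsymbol c}=\boldsymbol c^0)\to1$. After matching the labels, $\widehat\lambda_{ib}$ is consistent for a node $i$ of community $a$, provided that $\alpha_{ab}^0\le\beta_{ab}^0$ and that either $b\ne a$ or community $a$ has at least three nodes.*

*(c) If Assumption A fails, there is a second parameter point with at most $K^0$ communities such that no estimator of the partition is consistent at both points. The same impossibility holds, with or without Assumption A, for each $\mu_e$ excluded in (a) and each $\lambda_{ib}$ excluded in (b).*

The proof is in Section S5. Pairs of all three regimes may occur in one network.

### 4.2 Rates of convergence

Define $\mathbf d_T^2(\boldsymbol c,\boldsymbol\theta)=\sum_e d_{T,e}^2(\eta_e)$, where $d_{T,e}$ is (2.1) for pair $e$.

**Theorem 2.** *Let $N$ be fixed and $\boldsymbol\theta^0$ be positive.*

*(a) An MLE with $K\ge K^0$ communities, or a penalized MLE satisfying (3.1), obeys*
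$$\mathbf d_T(\widehat{\boldsymbol c},\widehat{\boldsymbol\theta})=O_P(1).$$

*(b) Let $(\boldsymbol c_T,\boldsymbol\theta_T)$ be deterministic, with background intensities bounded away from zero and infinity. Tests of the truth against $(\boldsymbol c_T,\boldsymbol\theta_T)$ with both error probabilities tending to zero exist if and only if $\mathbf d_T(\boldsymbol c_T,\boldsymbol\theta_T)\to\infty$.*

Thus $\widehat\alpha_e$ and $\widehat\beta_e$ have error $O_P(T^{-1/2})$ in every regime. Their difference has error $O_P(1/T)$ on critical pairs and $O_P(e^{-\gamma_e^0T/2})$ on supercritical pairs. On a critical pair, the error of $\widehat\mu_e$ is $O_P(T^{-(1-\nu)/2})$, $O_P(1/\log T)$ or $O_P(1/\sqrt{\log T})$, according as $\nu<1$, $\nu=1$ or $\nu>1$.

Part (b) shows that the joint rate is optimal. An estimator of smaller order, both under the truth and under an alternative with $\mathbf d_T\asymp1$, would give a consistent test.

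Both theorems follow from a bound for one pair. Let $L_T(\eta)$ be the log-likelihood ratio of $\eta$ against $\eta_0$.

**Proposition 1.** *Let $\eta_0\in(0,\infty)^3$.*

*(a) Whp, simultaneously for all $\eta\in[0,\infty)^3$,*
$$L_T(\eta)\le C-c\min\{d_T^2(\eta),w_T\}.$$

*(b) If $\eta_T$ is deterministic, $d_T(\eta_T)=O(1)$, and $\mu_T$ is bounded away from zero and infinity, then $L_T(\eta_T)=O_P(1)$.*

The proof controls the likelihood through the Hellinger process of an averaged intensity, following van de Geer (1995). The main step is an integration by parts identity, (S.4). It eliminates the background intensity and bounds the Hellinger process from below over the entire orthant, with no use of ergodicity.

## 5. Examples

### 5.1 Linear independence does not identify the communities

Assumption 4 of Shi and Dai asks that, within each community $a$, the vectors $(\lambda_{ib})_{c_i=a}$, $b\in[K^0]$, be linearly independent.

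Give each node a type $(x_i,y_i)\in\{0,1\}^2$, with equally many nodes of each type. Use a common subcritical kernel and set
$$\mu_{ij}=2^{x_iy_j+x_jy_i}.$$
This is a CHHIP model with $c_i=x_i$ and $\lambda_{ib}=2^{by_i}$, $b\in\{0,1\}$, up to normalization. It is also one with $c_i=y_i$ and $\lambda_{ib}=2^{bx_i}$.

Both representations satisfy linear independence and generate the same law, but their partitions differ. Theorem 1 of Shi and Dai therefore needs an additional identifiability hypothesis, and Assumption A is the weakest possible one for the partition.

### 5.2 The Hannan–Quinn criterion

Shi and Dai select $K$ by a criterion that corresponds to $p_T=N\log\log n_T$, where $n_T$ is the total number of events. By Lemma S1, $p_T\to\infty$ in probability and $p_T=O_P(\log T)$. If no pair is supercritical, then $p_T=O_P(\log\log T)$. Their criterion thus satisfies (3.1) unless the network contains both a supercritical pair and a critical pair with $\nu>1$.

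In that case it can fail. Take the communities $\{1,\dots,5\}$, $\{6,\dots,10\}$ and $\{11\}$. Let $(\alpha,\beta)=(2,1)$ on pairs containing node 11, and $(1,1)$ elsewhere. Before normalization, give node $i\le10$ popularity $1+\delta i$ toward the other five-node community, and let all remaining popularities equal one. Lemma 1 gives Assumption A.

Merge the first two communities and set every background intensity to one. By (S.2) and (S.9), the log-likelihood falls by at most $O_P(\sqrt{\log T})$ plus a nonnegative variable with mean at most $C\delta^2\log T$, where $C$ is uniform in small $\delta$. The penalty falls by $\{11+o_P(1)\}\log T$. By Proposition 1(a), no model gains more than $O_P(1)$ over the truth. Markov's inequality gives
$$\liminf_{T\to\infty} P(|\widehat{\boldsymbol c}|\le2)\ge1-C\delta^2.$$
The penalty $\log\log T$ avoids this failure.

## 6. Discussion

For a fixed network with positive parameters, we have determined when the communities and popularities of the CHHIP model can be learned. The unrestricted MLE learns them in all such cases.

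The results are pointwise in the true parameter, so they do not cover triggering ratios that approach one as $T$ grows. They concern global maximizers, which an EM algorithm need not find. Growing networks and non-exponential kernels are not treated.

## References

Arastuie, M., S. Paul, and K. Xu (2020). CHIP: a Hawkes process model for continuous-time networks with scalable and consistent estimation. *Advances in Neural Information Processing Systems 33*.

Dreveton, M., S. Liu, M. Grossglauser, and P. Thiran (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

Errais, E., K. Giesecke, and L. R. Goldberg (2010). Affine point processes and portfolio credit risk. *SIAM Journal on Financial Mathematics 1*.

Fang, G., G. Xu, H. Xu, X. Zhu, and Y. Guan (2023). Group network Hawkes process. *Journal of the American Statistical Association*. arXiv:2002.08521.

Francq, C. and J.-M. Zakoïan (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. *Econometrica 80*.

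Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika 58*.

Herrera-Marín, M. (2026). Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268.

Lenglart, E. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B 13*.

Lu, Y. (2026). Drift inference for unit-root Galton–Watson processes with immigration. arXiv:2609.17999.

Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Annals of the Institute of Statistical Mathematics 30*.

Overbeck, L. (1998). Estimation for continuous branching processes. *Scandinavian Journal of Statistics 25*.

Sengupta, S. and Y. Chen (2018). A block model for node popularity in networks with community structure. *Journal of the Royal Statistical Society B 80*.

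Shi, H. and W. Dai. A community Hawkes model for continuous-time networks with interaction heterogeneity. *Statistica Sinica*. doi:10.5705/ss.202022.0353.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics 23*.

Wei, C. Z. and J. Winnicki (1990). Estimation of the means in the branching process with immigration. *Annals of Statistics 18*.

Yuan, Q., B. Liu, D. Li, and L. Xue (2025). Strongly consistent community detection in popularity adjusted block models. arXiv:2506.07224.

Zhao, L., H. Soliman, K. S. Xu, and S. Paul (2025). Spectral clustering for dependent community Hawkes process models of temporal networks. arXiv:2505.21845.

# Supplement

## S1. Growth of the intensity

Sections S1–S4 concern one pair, whose counting process is now written $N_t$. Abbreviate $r=r_T$, $\rho=\rho_T$ and $w=w_T$, and put
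$$Y_t(\beta)=\int_{(0,t)}e^{-\beta(t-s)}dN_s,\qquad \lambda_t(\eta)=\mu+\alpha Y_t(\beta),\qquad\lambda_t=\lambda_t(\eta_0),$$
$$\Lambda_t=\int_0^t\lambda_s\,ds,\qquad M_t=N_t-\Lambda_t,\qquad J_t=\int_0^t\frac{ds}{\lambda_s}.$$
Unmarked time integrals run over $[0,T]$. We have
$$d\lambda=(\beta_0\mu_0+\gamma_0\lambda)\,dt+\alpha_0\,dM, \tag{S.1}$$
and $\lambda$ has generator
$$\mathcal Af=-\beta_0(\lambda-\mu_0)f'+\lambda\{f(\lambda+\alpha_0)-f(\lambda)\}.$$
In particular, $\mathcal A\lambda^2=2\gamma_0\lambda^2+(2\beta_0\mu_0+\alpha_0^2)\lambda$. The process $N$ is dominated by a linear birth process with immigration. It therefore has all moments at finite times, which justifies Dynkin's formula below.

We use the inequality of Lenglart (1977). Let $X\ge0$ be adapted and right-continuous, and let $A\ge0$ be adapted, continuous and nondecreasing. Say that $A$ *dominates* $X$ if $EX_\tau\le EA_\tau$ for all bounded stopping times $\tau$. In that case
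$$P(X_T\ge x)\le y/x+P(A_T\ge y),\qquad x,y>0.$$
So upper bounds in probability pass from $A_T$ to $X_T$, and lower bounds pass from $X_T$ to $A_T$.

**Lemma S1.** *We have $\Lambda_T+N_T=O_P(r^2)$, $M_T=O_P(r)$ and $J_T=O_P(\rho\vee1)$. Whp, $\Lambda_T\ge cr^2$ and $J_T\ge c\rho$. If $\gamma_0>0$, then $e^{-\gamma_0t}\lambda_t$ is almost surely bounded away from zero and infinity.*

*Proof.* Taking expectations in (S.1) gives $EN_T=EM_T^2=E\Lambda_T\le Cr^2$.

*Subcritical case.* Use $\Lambda_T\ge\mu_0T$ and $T^2/\Lambda_T\le J_T\le T/\mu_0$.

*Supercritical case.* The process $\xi_t=e^{-\gamma_0t}(\lambda_{t+}+\beta_0\mu_0/\gamma_0)$ satisfies $d\xi=\alpha_0e^{-\gamma_0t}dM$. It is an $L^2$-bounded martingale with
$$\operatorname{Var}(\xi_\infty\mid\mathcal F_t)\le\alpha_0^2\xi_te^{-\gamma_0t}/\gamma_0.$$
Chebyshev's inequality gives $P(\xi_\infty=0\mid\mathcal F_n)\le C/\lambda_n$. By Lévy's zero–one law, the sequence $(\lambda_n)$ is bounded on $\{\xi_\infty=0\}$. But $N$ contains a Poisson process of rate $\mu_0$, whose counts on unit intervals are unbounded. Hence $\xi_\infty>0$ almost surely, and the claims follow.

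*Critical case.* We compute the affine transform, as in Errais et al. (2010). Let $h(u)=e^{-u}-1+u$. For $0<s\le1$, solve $u_t'=-\alpha_0h(u_t)$ with $u_0=s$. In the variable $y=Y(\beta_0)$,
$$\mathcal Ae^{-uy}=e^{-uy}\{\alpha_0yh(u)-\mu_0h'(u)\}.$$
Thus $e^{-u_ty}\{h(u_t)/h(s)\}^{\nu/2}$ solves the backward equation. On $[0,1]$ we have $u^2/e\le h(u)\le u^2/2$, so $u_t\le s/(1+\alpha_0st/e)$. Therefore
$$Ee^{-sY_t(\beta_0)}\le C(1+st)^{-\nu},\qquad E\lambda_t^{-1}\le C\int_0^1(1+st)^{-\nu}ds. \tag{S.2}$$
The second bound uses $(1+y)^{-1}\le\int_0^1e^{-sy}ds$. Integrating it gives $EJ_T\le C\rho$. The first, with $s=1/(\epsilon T)$, gives $P\{Y_T(\beta_0)\le\epsilon T\}\le C\epsilon^\nu$. So $\lambda_T\ge cT$ whp.

Since $\mu_0^2+C\Lambda_t$ dominates $\lambda_{t+}^2$, we obtain $\Lambda_T\ge cT^2$ whp. Next, Taylor's formula gives
$$\mathcal Af=\tfrac12\alpha_0^2(\nu f'+\lambda f'')+O\Big(\lambda\sup_{[\lambda,\lambda+\alpha_0]}|f'''|\Big).$$
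Take $f=\lambda^{1-\nu}$, $\log^2(\lambda/\mu_0)$ or $\log(\lambda/\mu_0)$, according as $\nu<1$, $\nu=1$ or $\nu>1$. In each case $f\ge0$ and $\mathcal Af\le C/\lambda$ on $[\mu_0,\infty)$. Hence $f(\mu_0)+CJ_t$ dominates $f(\lambda_{t+})$. Since $f(\lambda_T)\ge c\rho$ whp, also $J_T\ge c\rho$ whp. ∎

## S2. A linear representation

Write $D_t=\lambda_t(\eta)-\lambda_t$, and define
$$W_t(\beta)=\int_0^te^{-\beta(t-s)}Y_s(\beta_0)\,ds,$$
$$U_t(\beta)=Y_t(\beta)-\alpha_0W_t(\beta)=\int_{(0,t)}e^{-\beta(t-s)}(dM_s+\mu_0\,ds).$$
Direct integration gives $Y(\beta)=Y(\beta_0)-(\beta-\beta_0)W(\beta)$, and hence
$$(\beta+\gamma_0)Y(\beta)=\lambda-\mu_0+(\beta-\beta_0)U(\beta).$$

Let $I=[\beta_0/2,2\beta_0]$ if $\gamma_0\le0$. If $\gamma_0>0$, let $I=[0,b]$, where the constant $b\ge\max(1,2\beta_0,4\alpha_0)$ is chosen in Section S4. For $\beta\in I$ we then have $D=v\cdot Z(\beta)$, where

- if $\gamma_0<0$: $\ v=(\mu-\mu_0,\ \alpha-\alpha_0,\ \alpha(\beta_0-\beta))$ and $Z=(1,\ Y(\beta_0),\ W(\beta))$;
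- if $\gamma_0\ge0$: $\ v=\big(\mu-\mu_0,\ \frac{\gamma-\gamma_0}{\beta+\gamma_0},\ \frac{\alpha(\beta-\beta_0)}{\beta+\gamma_0}\big)$ and $Z=(1,\ \lambda-\mu_0,\ U(\beta))$.

Put $(\omega_1,\omega_2,\omega_3)=(\rho\vee1,r^2,T)$. A dot denotes $\partial/\partial\beta$.

**Lemma S2.** *For $l=1,2,3$,*
$$\int_0^T\!\!\int_I\frac{Z_l^2+\dot Z_l^2}{\lambda}\,d\beta\,dt=O_P(\omega_l).$$

*Proof.* Lemma S1 covers $l=1$, and also $l=2$ when $\gamma_0\ge0$.

If $\gamma_0<0$, the formula for $\mathcal A\lambda^2$ shows that $\sup_tE\lambda_t^2<\infty$. By Minkowski's inequality, $Y(\beta_0)$, $W$ and $\dot W$ have bounded second moments, uniformly in $t$ and $\beta\in I$.

If $\gamma_0>0$, the Itô isometry gives $E(U_t^2+\dot U_t^2)\le Ce^{\gamma_0t}$ uniformly in $\beta\ge0$. The last statement of Lemma S1 finishes this case.

Let $\gamma_0=0$. We have $dU=(\mu_0-\beta U)dt+dM$ and $d\dot U=-(\beta\dot U+U)dt$. Write $\mathcal A$ also for the generator of $(\lambda,U,\dot U)$. Set
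$$m=\beta_0/2,\qquad R=2\alpha_0^2/m,\qquad g=(\lambda+R)^{-1},\qquad g_+=(\lambda+R+\alpha_0)^{-1}.$$
Then $\mathcal Ag\le\alpha_0^2g^2\le mg/2$ and $\lambda(g-g_+)\le\alpha_0g$. For $\beta\ge m$, Young's inequality yields
$$\mathcal A(U^2g)=U^2(\mathcal Ag-2\beta g)+2U\{\mu_0g+\lambda(g_+-g)\}+\lambda g_+\le-mU^2g+C,$$
$$\mathcal A(\dot U^2g)=\dot U^2(\mathcal Ag-2\beta g)-2U\dot Ug\le-m\dot U^2g+(2/m)U^2g.$$
By Gronwall's inequality, $E\{(U_t^2+\dot U_t^2)g\}$ is bounded uniformly in $t$ and $\beta\in I$. Finally, $1/\lambda\le Cg$. ∎

We pass to suprema over $\beta$ by the elementary inequalities
$$\sup_If^2\le C\int_I(f^2+\dot f^2),\qquad|f(\beta)-f(\beta')|^2\le|\beta-\beta'|\int_I\dot f^2. \tag{S.3}$$

## S3. Lower bounds for the Hellinger process

Define
$$H=H(\eta)=\int\big(\sqrt{\lambda(\eta)}-\sqrt\lambda\big)^2dt,\qquad\kappa=|(\alpha-\alpha_0,\beta-\beta_0)|,\qquad\psi(y)=y^2\wedge1.$$

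**Lemma S3.** *Whp, the following hold for all $\eta\in[0,\infty)^3$:*

*(a) $\mu+\alpha/(1+\beta)\le C(1+H)$;*

*(b) $H\ge cT\psi(\kappa)$;*

*(c) if $\gamma_0>0$ and $\beta\ge b$, then $H\ge c_0bT$, where $c_0>0$ depends only on $\eta_0$.*

*Proof.* For an interval $S\subset[0,T]$, the triangle inequality in $L^2(S)$ gives
$$\Big|\Big(\int_S\lambda(\eta)\Big)^{1/2}-\Big(\int_S\lambda\Big)^{1/2}\Big|\le\sqrt H.$$
Taking for $S$ the unit interval after the first event proves (a).

*An identity on blocks.* Fix a nonzero $F\in C_c^\infty(0,1)$ with $\int_0^1 F=0$, and fix $\delta\in(0,1]$. The constants in this step and the next depend only on $\eta_0$ and $F$, and not on $\delta$.

On the block $S_j=[j\delta,(j+1)\delta]$, put $f(t)=F(t/\delta-j)$ and $g=f'+\gamma_0f$. Then $\int g\,dt=0$, and (S.1) gives $\int g\lambda\,dt=-\alpha_0\int f\,dM$. Moreover,
$$dD+\beta D\,dt=(\beta\mu-\beta_0\mu_0)dt+(\gamma-\gamma_0)\lambda\,dt+(\alpha-\alpha_0)dM.$$
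Integrating this against $g$, we obtain
$$\int(\beta g-g')D\,dt=(\alpha-\alpha_0)\int f'\,dM+(\alpha_0\beta-\alpha\beta_0)\int f\,dM. \tag{S.4}$$

Set $q_j=\delta\lambda_{j\delta}$ and
$$u=\frac{\big(\alpha-\alpha_0,\ \delta(\alpha_0\beta-\alpha\beta_0)\big)}{\beta+\delta^{-1}},\qquad\zeta_j=q_j^{-1/2}\int_{S_j}(F',F)(t/\delta-j)\,dM_t.$$
The vector $\zeta_j$ does not depend on $\eta$. Let $H_j$ be the contribution of $S_j$ to $H$, and let $\Lambda^{(j)}=\int_{S_j}\lambda\,dt$. Since $|\beta g-g'|\le C\delta^{-1}(\beta+\delta^{-1})$, (S.4) and the Cauchy–Schwarz inequality give
$$|u\cdot\zeta_j|\le Cq_j^{-1/2}\int_{S_j}|D|\,dt\le Cq_j^{-1/2}\Big(H_j+2\sqrt{H_j\Lambda^{(j)}}\Big).$$
For a constant $B$ chosen below, let
$$E_j=\{q_j\ge\mu_0,\ \Lambda^{(j)}\le Bq_j,\ |\zeta_j|\le B\}.$$
On $E_j$ we have $|u\cdot\zeta_j|\le C(H_j+\sqrt{H_j})$. For $u\ne0$ and $\bar u=u/|u|$, it follows that
$$H_j\ge c\,\psi(|u|)\,\psi(\bar u\cdot\zeta_j)1_{E_j}. \tag{S.5}$$

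*Summing over blocks.* Condition on $\mathcal F_{j\delta}$, and suppose $q_j\ge\mu_0$. Throughout $S_j$ we have $\lambda_t\ge e^{-\beta_0}\lambda_{j\delta}$. As $F$ and $F'$ are nonzero and orthogonal, the conditional second moment of $\bar u\cdot\zeta_j$ is at least $c$.

Since $\mathcal A\lambda^2\le C\lambda^2$, the conditional second moment of $\Lambda^{(j)}$ is at most $Cq_j^2$. The same bound then holds for the number of events in $S_j$. By the Burkholder–Davis–Gundy inequality, the conditional fourth moment of $|\zeta_j|$ is at most $C$. The Paley–Zygmund and Markov inequalities now give, for $B$ large,
$$E\{\psi(\bar u\cdot\zeta_j)1_{E_j}\mid\mathcal F_{j\delta}\}\ge c\,1_{\{q_j\ge\mu_0\}}.$$

The condition $q_j\ge\mu_0$ always holds if $\delta=1$. If $\gamma_0>0$, it holds for all but finitely many $j$, for any $\delta$. The variables $\psi(\bar u\cdot\zeta_j)1_{E_j}$ are bounded and $2B$-Lipschitz in $\bar u$. Apply the martingale law of large numbers on a finite net of the unit circle, and sum (S.5). In either case, with probability tending to one,
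$$H\ge c\,\psi(|u|)\,T/\delta\qquad\text{for all }\eta. \tag{S.6}$$

*Conclusion.* For $\delta=1$, the numerator of $u$ is an invertible linear function of $(\alpha-\alpha_0,\beta-\beta_0)$. Thus $|u|\ge c\kappa/(1+\beta)\ge c(\kappa\wedge1)$, which proves (b).

For (c), take $\delta=1/b$. If $\alpha\ge\beta/2$, then $|u|\ge1/8$ and (S.6) applies. Suppose instead that $\alpha<\beta/2$ and $H\le T^2$. By (a) and Lemma S1,
$$\int\lambda(\eta)\,dt\le CT^3+N_T/2\le2\Lambda_T/3.$$
The first display of the proof then forces $H\ge c\Lambda_T>T^2$, a contradiction. So $H>T^2$ whenever $\alpha<\beta/2$. ∎

For $\beta\in I$, put $z=(\sqrt{\omega_1}v_1,\sqrt{\omega_2}v_2,\sqrt{\omega_3}v_3,\beta)$.

**Lemma S4.** *Whp, $|z|\le C(1+H)^{3/2}$ for all $\eta$ with $\beta\in I$, and $\min\{d_T^2(\eta),w\}\le C(1+H)$ for all $\eta$.*

*Proof.* Let $\beta\in I$ and $s=1/(1\vee|v|)$. If $\kappa\le1$, then $|v_2|+|v_3|\le C\kappa$. Also $s|v|\le1$ always. Lemma S3(b) therefore gives
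$$Ts^2(v_2^2+v_3^2)\le CH. \tag{S.7}$$

We isolate the coordinates of $v$ using
$$H\ge c\int\psi(sD/\lambda)\lambda\,dt,\qquad\psi(y+y')\le2\psi(y)+2y'^2,$$
and bound the remaining terms by Lemma S2 and (S.3).

Suppose $\gamma_0\ge0$, and let $S=\{t\le T:\lambda_t\ge\epsilon r\}$. For small $\epsilon$ and large $T$,
$$\int_S\lambda\,dt\ge\Lambda_T-\epsilon rT\ge cr^2,\qquad\int_S\frac{dt}{\lambda}\le\frac{T}{\epsilon r},$$
and $Z_2/\lambda\in[1/2,1]$ on $S$. Isolating $sv_2Z_2/\lambda$ and integrating over $S$ gives
$$r^2s^2v_2^2\le C\big(H+Ts^2v_3^2+s^2v_1^2T/r\big). \tag{S.8}$$
Hence $r^2s^2v_2^2\le C(1+H)$. For $\gamma_0<0$, this bound is already contained in (S.7).

Isolating $sv_1/\lambda$ and integrating over $[0,T]$ gives
$$s^2v_1^2J_T\le C(H+r^2s^2v_2^2+Ts^2v_3^2).$$
Since $J_T\ge c\rho$ and $s|v_1|\le1$, we conclude that $s^2\sum_l\omega_lv_l^2\le C(1+H)$. Lemma S3(a) gives $1/s\le C(1+H)$, which proves the first claim.

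The second claim is immediate if $H\ge T$. It follows from Lemma S3(b) if $\kappa\ge(\alpha_0\wedge\beta_0)/2$. Otherwise $\beta\in I$, the coordinates $v_2,v_3$ are bounded, and
$$d_T^2\asymp\rho v_1^2+r^2v_2^2+Tv_3^2.$$

If $\gamma_0\le0$, then either $|v_1|\le1$ and $s\ge c$, or $s|v_1|\ge c$. These cases give $d_T^2\le C(1+H)$ and $\rho\le C(1+H)$, respectively.

If $\gamma_0>0$, then (S.7) and (S.8) also hold with $s=1$, because $v_2$ and $v_3$ are bounded. Here $|v_1|\le C(1+T)$ and $T^3/r\to0$, so $d_T^2\le C(1+H)$. ∎

## S4. Proof of Proposition 1

Put $x=D/\lambda\ge-1$ and $\varphi(y)=y-\log(1+y)$. Then $L_T(\eta)=\mathsf L(x)$ and $H=\mathsf H(x)$, where
$$\mathsf L(x)=\int x\,dM-\int\varphi(x)\,dN,\qquad\mathsf H(x)=\int(\sqrt{1+x}-1)^2\lambda\,dt. \tag{S.9}$$

Let $G=\mathsf L(x/2)+\mathsf H(x/2)$. With $y=\sqrt{1+x/2}-1$,
$$e^{G/2}=\exp\Big\{\int\log(1+y)\,dN-\int y\lambda\,dt\Big\}$$
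is the value at $T$ of a positive local martingale, so $Ee^{G/2}\le1$. Concavity gives $\mathsf L(x)\le2\mathsf L(x/2)$. Also $\mathsf H(x/2)\ge\mathsf H(x)/16$. Hence
$$L_T\le2G-H/8. \tag{S.10}$$

Define the seminorm $\|x\|^2=\int x^2(dN+\lambda\,dt)+(\int x\,dM)^2$. On $[-1,\infty)$, the derivatives of $\varphi(x/2)$ and $(\sqrt{1+x/2}-1)^2$ are bounded by $C|x|$. Therefore
$$|G(x)-G(x')|\le C\|x-x'\|(1+\|x\|+\|x'\|). \tag{S.11}$$

**Lemma S5.** *Let $G$ be a random function on a deterministic set $\mathcal V_T\subset\mathbb R^4$, with $Ee^{G(z)/2}\le1$ for each $z$. Suppose that*
$$|G(z)-G(z')|\le A_T(1+|z|)^2|z-z'|^{1/2}\quad\text{whenever }|z-z'|\le1,$$
*where $A_T=O_P(1)$. Then $G(z)\le C_1\log(2+|z|)+O_P(1)$ uniformly on $\mathcal V_T$, for an absolute constant $C_1$.*

*Proof.* For each $j\ge0$, take a $2^{-4j}$-net of $\mathcal V_T\cap\{|z|\le2^j\}$ with at most $81\cdot2^{20j}$ points. By Markov's inequality, outside an event of probability $Ce^{-y/2}$, we have $G\le y+30j$ on the $j$th net for every $j$. Passing from a point to its nearest net point changes $G$ by at most $4A_T$. ∎

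*Step 1: $\beta\in I$.* Here $x=\sum_{l\le3}z_lX_l(\beta)$, where $X_l=Z_l/(\sqrt{\omega_l}\lambda)$. Lemma S2 and Lenglart's inequality give
$$\int_I(\|X_l\|^2+\|\dot X_l\|^2)\,d\beta=O_P(1).$$
By (S.3), uniformly for $|z-z'|\le1$,
$$\|x(z)\|\le O_P(1)|z|,\qquad\|x(z)-x(z')\|\le O_P(1)(1+|z|)|z-z'|^{1/2}. \tag{S.12}$$
So Lemma S5 applies. Combining it with (S.10) and the first claim of Lemma S4, whp,
$$L_T\le C+C\log(1+H)-H/8\le C-H/16.$$
The second claim of Lemma S4 gives the required bound.

*Step 2: $\beta\notin I$ and $\beta\le r^8$.* With probability tending to one, $N_T+\Lambda_T\le r^3$. Also $T\le r^2$ for large $T$. We have $Y\le N_T$ and $|\dot Y|\le TN_T$. Hence, for all $\eta,\eta'\in[0,\infty)^3$ with $|\eta-\eta'|\le1$,
$$\|x(\eta)\|\le Cr^6(1+|\eta|),\qquad\|x(\eta)-x(\eta')\|\le Cr^8(1+|\eta|)|\eta-\eta'|.$$
By (S.11), Lemma S5 applies with the index $(r^{14}\eta,0)$. For $\beta\le r^8$, Lemma S3(a) gives $|\eta|\le Cr^8(1+H)$. Thus, whp,
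$$L_T\le C_2\log r+C-H/16,$$
where $C_2$ is absolute.

If $\gamma_0\le0$, then $\log r\le\log T$, while $H\ge cT$ by Lemma S3(b). If $\gamma_0>0$, then $\log r=\gamma_0T/2$ and $H\ge c_0bT$. We now fix $b$ so large that $c_0b>16C_2\gamma_0$. In both cases $L_T\le C-cT$, which suffices because $w\le T$.

*Step 3: $\beta>r^8$.* Put $h=r^{-7}$. Between the $k$th event and the next, the intensity is at most $\mu_0+\alpha_0k$. The probability that one of the first $r^3$ gaps is shorter than $h$ is therefore at most $Cr^6h\to0$. We may assume that $2\le N_T\le r^3$ and that all gaps are at least $h$.

At every event, $\lambda(\eta)\le\mu':=\mu+\alpha r^3e^{-\beta h}$. Since $\beta h>r$, for large $T$ we have $\beta r^3T\le(\beta h)^{13}\le e^{\beta h}-1$. Consequently,
$$\int\lambda(\eta)\,dt\ge\mu T+\alpha(1-e^{-\beta h})/\beta\ge\mu'T.$$
Thus $L_T(\eta)\le L_T(\mu',0,\beta_0)$. By Step 1 and Lemma S3(b), this is at most $C-cT$. Part (a) is proved.

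*Step 4: part (b).* Here $\kappa\le B/\sqrt T$ for some $B$, and $z$ is bounded. By (S.12), $\|x\|=O_P(1)$.

For lags $u\le\sqrt T$ we have $e^{-\beta_Tu}\ge e^{-B}e^{-\beta_0u}$. Discarding the older events gives
$$\lambda_t(\eta_T)\ge c\Big(\lambda_t-e^{-\beta_0\sqrt T}\sup_{s\le t}\lambda_s\Big).$$
By Lemma S1, $\sup_{s\le t\le T}\lambda_s/\lambda_t=O_P(T^2)$ in every regime. So, with probability tending to one, $1+x\ge c$ on $[0,T]$. On that event $0\le\varphi(x)\le Cx^2$, and (S.9) gives $|L_T|\le\|x\|+C\|x\|^2=O_P(1)$. ∎

## S5. Proofs of Theorems 1 and 2

Let
$$\Delta(\boldsymbol c,\boldsymbol\theta)=\ell(\boldsymbol c,\boldsymbol\theta)-\ell(\boldsymbol c^0,\boldsymbol\theta^0),\qquad\Delta^*(\boldsymbol c)=\sup_{\boldsymbol\theta}\Delta(\boldsymbol c,\boldsymbol\theta).$$
Sum Proposition 1(a) over the finitely many pairs. Whp, for all $(\boldsymbol c,\boldsymbol\theta)$,
$$\Delta(\boldsymbol c,\boldsymbol\theta)\le C-c\sum_e\min\{d_{T,e}^2(\eta_e),w_{T,e}\}. \tag{S.13}$$

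*Compatible partitions.* A point equivalent to the truth has $\mathbf d_T=0$. By Proposition 1(b) and (S.13), $\Delta^*(\boldsymbol c)=O_P(1)$ for every compatible $\boldsymbol c$.

*Incompatible partitions.* Fix an incompatible $\boldsymbol c$. As $\boldsymbol\theta$ varies, the logarithms of the pair parameters listed in (4.1) range over a linear subspace, because the normalization does not restrict them. This subspace is closed and does not contain the true vector. Hence there is $\epsilon>0$ such that, for every $\boldsymbol\theta$, one of those parameters differs from its true value by at least $\epsilon$. By (S.13), whp,
$$\Delta^*(\boldsymbol c)\le C-c\min_ew_{T,e}.$$

*The estimated partition and Theorem 2(a).* There are finitely many partitions. An MLE with $K\ge K^0$ communities is therefore compatible with probability tending to one. By (3.1), with probability tending to one, a penalized MLE is a compatible partition with the fewest classes.

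For both estimators, $\Delta(\widehat{\boldsymbol c},\widehat{\boldsymbol\theta})\ge-O_P(1)$. Since every $w_{T,e}\to\infty$, (S.13) yields $\mathbf d_T(\widehat{\boldsymbol c},\widehat{\boldsymbol\theta})=O_P(1)$. This proves Theorem 2(a) and Theorem 1(a).

*Theorem 1(b).* Under Assumption A, part (a) gives $P(\widehat{\boldsymbol c}=\boldsymbol c^0)\to1$. For $c_i=a\ne b$, the normalization implies
$$\lambda_{ib}=\sum_{c_j=b}\mu_{ij}\Big/\Big(\sum_{c_k=a,\,c_j=b}\mu_{kj}\Big)^{1/2}.$$
For distinct $i,j,k$ in community $a$, we have $\lambda_{ia}^2=\mu_{ij}\mu_{ik}/\mu_{jk}$. Consistency follows by continuity.

*Theorem 2(b).* Let $P_0$ and $P_1$ be the laws on $[0,T]$ under the truth and the alternative, so that $dP_1/dP_0=e^\Delta$.

If $\mathbf d_T\to\infty$, then (S.13) gives $\Delta\to-\infty$ in $P_0$-probability. The test that rejects when $\Delta>0$ has total error $E_0(1\wedge e^\Delta)\to0$.

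Otherwise $\mathbf d_T$ is bounded along a subsequence. Along it, $\Delta=O_P(1)$ by Proposition 1(b). For every event $E$ and every $B>0$,
$$P_0(E)\le e^BP_1(E)+P_0(\Delta<-B).$$
Thus $P_1(E_T)\to0$ implies $P_0(E_T)\to0$, and no consistent test exists.

*Theorem 1(c).* By Theorem 2(b), no consistent test separates the truth from a point equivalent to it. A quantity that differs at two such points therefore has no estimator that is consistent at both. It remains to exhibit the second point in each case.

- If Assumption A fails, take an equivalent point with another partition into at most $K^0$ classes.
- For a supercritical block $(a,b)$, double all the popularities that enter that block.
- For a community $a=\{i,j\}$, double $\lambda_{ia}$ and halve $\lambda_{ja}$. For $a=\{i\}$, double $\lambda_{ia}$.

Each choice satisfies (4.1) and the normalization, and changes the quantity in question. ∎
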